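# Worst-Case Rates of the Overrelaxed and Monotone Fast Iterative Shrinkage-Thresholding Algorithm With Exact Line Search

Claude

*Autonomous unpublished manuscript*

***Abstract*— The overrelaxed and monotone fast iterative shrinkage-thresholding algorithm with line search (OMFISTA-LS) has been reported to run fastest when its parameter α exceeds one. Its $O(1/k^2)$ guarantee then rests on a condition that the algorithm does not enforce. This paper determines the dimension-free worst case without that condition, for constant α ≥ 1, the standard gradient step and exact proximal operators. On ℓ₂-ℓ₁ problems with a general analysis prior, the worst-case error has order exactly $k^{-2/\alpha}$. For α > 1, restricting the search to any fixed interval [0, M], M ≥ 1, strictly improves this exponent. On smooth convex problems the sharp exponent is $\min\{2,(2+\sqrt2)/\alpha\}$, so the order $1/k^2$ holds if and only if $\alpha\le 1+1/\sqrt2$.**

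***Index Terms*— Iterative shrinkage-thresholding, line search, overrelaxation, worst-case analysis.**

## I. Introduction

Many reconstruction methods for tomography and magnetic resonance imaging obtain the image $x$ by minimizing the ℓ₂-ℓ₁ cost function

$$\Psi(x)=\tfrac12\|\mathbf g-\mathbf Hx\|_2^2+\lambda\|\mathbf Lx\|_1, \tag{1}$$

where $\mathbf g$ is the data, $\mathbf H$ models the acquisition and $\mathbf L$ is an analysis operator. The iterative shrinkage-thresholding algorithm (ISTA) has error $O(1/k)$ after $k$ iterations. Its fast version, FISTA [2], and the monotone variant MFISTA [3] have error $O(1/k^2)$.

In [4], MFISTA was extended with overrelaxation parameters, one of which is $\alpha\le1$. Zibetti, Helou and Pipa [1] combined that method with the fast exact line search of [5], [6], and obtained their best results with $\alpha>1$. They proved the rate $O(1/k^2)$ provided that

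$$\Psi(x_k)\le(1-\alpha)\Psi(x_{k-1})+\alpha\Psi(z_k) \tag{2}$$

at every iteration, where $z_k$ is the proximal gradient point and $x_k$ is the result of the search. For $\alpha>1$, even an exact search need not satisfy (2). This raises a question: how much overrelaxation does the exact line search actually support?

Related analyses do not answer it. The theory of MFISTA in [7] uses a growth restriction on the parameters that corresponds to $\alpha\le1$. The method in [8] computes its extra acceleration from quantities observed during the run. In [9] and [10], FISTA with momentum about $1-r/k$, $r<3$, is studied without a search, leading to the rate $O(k^{-2r/3})$. The line search methods for smooth problems in [11] and [12] use weights chosen to give $O(1/k^2)$.

Here we show that the answer depends on smoothness. On the class (1), the search supports no overrelaxation at all, and for $\alpha>1$ it makes the worst case polynomially worse than unit steps do. On smooth problems, it supports overrelaxation exactly up to $\alpha=1+1/\sqrt2$.

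Section II reviews the algorithm. Sections III and IV present the results for ℓ₂-ℓ₁ and smooth problems, and Section V concludes. Formal statements and proofs are in the Appendices.

## II. The Overrelaxed Algorithm With Line Search

Let $\Psi=\psi+\rho$, where $\psi$ is convex with Lipschitz gradient and $\rho$ is proper, convex and lower semicontinuous. We scale $\Psi$ so that the Lipschitz bound used by the algorithm is 1. We assume that a minimizer $x^*$ exists and that the searches have solutions, and we write

$$\Delta_k=\Psi(x_k)-\Psi(x^*),\qquad R=\|x_0-x^*\|.$$

**TABLE I. OMFISTA-LS with constant α ≥ 1**

| Start with $v_0=x_0$, $t_1=1$, and repeat for $k=1,2,\dots$ |
|---|
| $y_k=x_{k-1}+(v_{k-1}-x_{k-1})/t_k$ |
| $z_k=\operatorname{prox}_\rho(y_k-\nabla\psi(y_k))$ |
| $d_k=z_k-x_{k-1}$ |
| $\mu_k\in\arg\min_{\mu\in\mathbb R}\Psi(x_{k-1}+\mu d_k)$ |
| $x_k=x_{k-1}+\mu_kd_k$ |
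| $v_k=x_{k-1}+t_kd_k$ |
| $t_{k+1}=\big(\alpha+\sqrt{\alpha^2+4t_k^2}\big)/2$ |

Table I is the algorithm of [1, Table III] with $\alpha_k=\alpha$, $\beta_k=1$ and an exact proximal operator. These choices give $\eta_k=1/\alpha$ there, so the last term of its update for $y_{k+1}$ vanishes. Our $t_k$ is the one in [1] divided by $\alpha$. The case $\alpha=1$ is MFISTA with line search.

For any choice of the steps $\mu_k$,

$$v_k=v_{k-1}+t_k(z_k-y_k),\qquad t_k^2=t_{k+1}(t_{k+1}-\alpha). \tag{3}$$

Since $\alpha/2\le t_{k+1}-t_k\le\alpha/2+\alpha^2/(8t_k)$, we also have

$$t_k=\frac{\alpha k}{2}+O(\log(k+1)),\qquad \sum_{i=1}^k\frac1{t_i}=\frac2\alpha\log k+O(1). \tag{4}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and, where they appear, on $M$ or $p$.

## III. Line Search on ℓ₂-ℓ₁ Problems

### A. Exact Line Search

The usual MFISTA argument needs only $\Psi(x_k)\le\Psi(z_k)$. For $\alpha\ge1$ it gives

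$$\Delta_k\le\frac{R^2}{2}\prod_{i=2}^k\Big(1-\frac1{t_i}\Big)\le CR^2k^{-2/\alpha}. \tag{5}$$

This bound ignores everything gained by the search, yet its order is exact. For every $N$, Theorem 2 constructs a problem (1), of dimension $N+O(\sqrt N)$, on which

$$\Delta_N\ge cR^2N^{-2/\alpha}. \tag{6}$$

Hence condition (2) cannot be removed from the theorem of [1]. For $\alpha>2$, the worst case is slower than that of ISTA.

The example works in blocks of iterations. During a block, auxiliary coordinates reach kinks of the ℓ₁ term one at a time and stop the search at $\mu_k=1$, so momentum accumulates. In the last iteration of the block, the cost is almost flat beyond $z_k$. The search then takes the long step $\mu_k=t_k$, which gains almost nothing and leaves $x_k=v_k$, with no momentum.

### B. Restricted Line Search

Long steps are essential to this behavior. If $\Psi(x_k)\le\Psi(z_k)$ and $0\le\mu_k\le M$ for a fixed $M\ge1$, Theorem 1 gives

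$$\Delta_k\le CR^2k^{-2\gamma/\alpha},\qquad \gamma=\frac{\alpha+2M}{1+2M}. \tag{7}$$

Note that $\gamma>1$ whenever $\alpha>1$. By convexity, the search on $[0,M]$ is solved by clipping the exact step, so it has no extra cost. For $\alpha=2$, clipping to $[0,1]$ improves the worst case from order $1/k$ to $O(k^{-4/3})$.

The case $M=1$ also covers unit steps, which give FISTA with momentum $1-r/k+o(1/k)$, where $r=1+2/\alpha$. The exponent in (7) is then the known value $2r/3$ of [9], [10]. Thus (7) extends that exponent to bounded searches, and (6) shows that it fails for the unrestricted search.

## IV. Line Search on Smooth Problems

When $\rho=0$, the exact search makes $\nabla\psi(x_k)$ orthogonal to the line that contains $x_{k-1}$, $z_k$ and $y_{k+1}$. This can take the place of (2) up to the value

$$\alpha_*=1+1/\sqrt2\approx1.707.$$

Theorem 3 shows that

$$\Delta_k+\tfrac12\|\nabla\psi(x_k)\|^2\le\frac{\alpha R^2}{2t_k^2}\le\frac{2R^2}{\alpha k^2}\qquad(1\le\alpha\le\alpha_*), \tag{8}$$

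$$\Delta_k\le CR^2k^{-2\alpha_*/\alpha}\qquad(\alpha>\alpha_*). \tag{9}$$

In the first range, overrelaxation divides the leading constant in the FISTA bound by $\alpha$. At $\alpha_*$ the constant is $4-2\sqrt2\approx1.17$. For comparison, the optimized gradient method [13] has constant 1, which is the best possible [14].

The threshold is sharp. For $\alpha>\alpha_*$, any $p>2\alpha_*/\alpha$ and every $N$, Theorem 4 gives a smooth convex problem with

$$\Delta_N\ge cR^2N^{-p}. \tag{10}$$

Table II collects the exponents. In its last row, the exponent 2 cannot be improved because of the classical lower bound for methods that stay in the span of their gradients [15, Th. 2.1.7].

**TABLE II. Worst-case exponents for α ≥ 1**

| Cost function | Search interval | Exponent | Proved sharp |
|---|---|---|---|
| ℓ₂-ℓ₁ or general $\psi+\rho$ | $\mathbb R$ | $2/\alpha$ | yes |
| ℓ₂-ℓ₁ or general $\psi+\rho$ | $[0,M]$ | at least $\frac{2(\alpha+2M)}{\alpha(1+2M)}$ | no |
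| smooth convex | $\mathbb R$ | $\min\{2,(2+\sqrt2)/\alpha\}$ | yes |

## V. Conclusions

With constant $\alpha\ge1$ and $\beta_k=1$, OMFISTA-LS has a dimension-free $O(1/k^2)$ guarantee on the class (1) only for $\alpha=1$. On smooth convex problems it has one exactly for $\alpha\le1+1/\sqrt2$. When $\alpha>1$ is used on the class (1), clipping the step strictly improves the worst-case exponent.

The hard examples grow in dimension with $N$, and the operator $\mathbf L$ in (6) is built for the purpose. They therefore do not conflict with the tomographic experiments in [1]. We have not determined whether (6) holds for $\mathbf L=\mathbf I$ or for total variation, whether (7) is sharp, or what happens for $\beta_k\ne1$.

## Appendix A. Upper Bounds for Composite Problems

Auxiliary symbols are local to each appendix. In the upper bounds we take $x^*=0$ and $\Psi(x^*)=0$. We use the proximal gradient inequality [2, Lemma 2.3]: for every $w$,

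$$\Psi(z_k)+\tfrac12\|z_k-w\|^2\le\Psi(w)+\tfrac12\|y_k-w\|^2. \tag{11}$$

For $\gamma\ge1$, define

$$Q(x,v)=\|v+(\gamma-1)x\|^2+\gamma(\gamma-1)\|x\|^2.$$

This form is modeled on the energy in [9].

*Lemma 1: For $m\ge0$,*

$$Q(x+m(v-x),v)\le\big(1+2(\gamma-1)m+4\gamma^2m^2\big)Q(x,v).$$

*Proof:* Put $u=v+(\gamma-1)x$, so that $v-x=u-\gamma x$. The left side equals

$$Q(x,v)+2m(\gamma-1)\big(\|u\|^2-\gamma^2\|x\|^2\big)+m^2(2\gamma-1)(\gamma-1)\|u-\gamma x\|^2.$$

Now use $\|u\|^2\le Q(x,v)$ and $(\gamma-1)\|u-\gamma x\|^2\le2\gamma Q(x,v)$. □

*Theorem 1: Let $\alpha\ge1$, and run Table I with any steps satisfying $\Psi(x_k)\le\Psi(z_k)$. Then (5) holds. If also $0\le\mu_k\le M$ for all $k$, where $M\ge1$, then (7) holds.*

*Proof:* Let $1\le\gamma\le\alpha$ and $E_k=\Delta_k+Q(x_{k-1},v_k)/(2t_k^2)$. For $k\ge2$ we have $t_k>\alpha\ge\gamma$. Apply (11) with $w=(1-\gamma/t_k)x_{k-1}$. Convexity and (3) give

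$$E_k\le\Big(1-\frac\gamma{t_k}\Big)\Delta_{k-1}+\Big(1-\frac\alpha{t_k}\Big)\frac{Q(x_{k-1},v_{k-1})}{2t_{k-1}^2}. \tag{12}$$

For $k=1$, taking $w=0$ gives $\Delta_1+\|v_1\|^2/2\le R^2/2$.

If $\gamma=1$, then $Q(x,v)=\|v\|^2$. Hence $E_1\le R^2/2$ and $E_k\le(1-1/t_k)E_{k-1}$, which proves (5) by (4).

For (7), take $\gamma$ as stated there, so that $2(\gamma-1)M=\alpha-\gamma$. Lemma 1 with $m=\mu_{k-1}/t_{k-1}$ yields

$$Q(x_{k-1},v_{k-1})\le\Big(1+\frac{\alpha-\gamma}{t_{k-1}}+\frac C{k^2}\Big)Q(x_{k-2},v_{k-1}).$$

Substitution in (12) gives $E_k\le(1-\gamma/t_k+C/k^2)E_{k-1}$. Since $E_1\le CR^2$, (7) follows from (4). □

## Appendix B. A Slow ℓ₂-ℓ₁ Problem

Block $j\ge1$ consists of the iterations $k=j(j-1)+l$ with $1\le l\le2j$. Starting from $S_{j,0}=P_{j,0}=0$, set

$$S_{j,l}=S_{j,l-1}+t_k,\qquad P_{j,l}=P_{j,l-1}+\frac{S_{j,l}-P_{j,l-1}}{t_k}. \tag{13}$$

Then $P_{j,l-1}<P_{j,l}\le S_{j,l}$, and the last inequality is strict for $k\ge2$. Put

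$$\sigma_j=S_{j,2j},\qquad \theta_j=P_{j,2j}/\sigma_j\in(0,1),$$

and define

$$\delta_1=1,\qquad \delta_{j+1}=\frac{1-\theta_j}{1+\theta_j\sigma_{j+1}/\sigma_j}\,\delta_j. \tag{14}$$

The number $\delta_j$ will be the cost at the start of block $j$.

*Lemma 2: $\delta_j\ge cj^{-4/\alpha}$.*

*Proof:* By (4), $t_k=\alpha j^2/2+O(j)$ uniformly in block $j$. Therefore $\sigma_j=\alpha j^3+O(j^2)$ and $S_{j,l}/t_k=l+O(1)$. Equation (13) gives first $P_{j,l}=O(j^2)$ and then $P_{j,l}-P_{j,l-1}=l+O(1)$. Hence $P_{j,2j}=2j^2+O(j)$ and $\theta_j=2/(\alpha j)+O(j^{-2})$. The factors in (14) are positive and equal $1-4/(\alpha j)+O(j^{-2})$, which proves the claim. □

Fix $J\ge1$, and let $e_1,\dots,e_{J+1}$ be the standard basis of $\mathbb R^{J+1}$. Set

$$r_j=\sqrt{\delta_j\sigma_j},\qquad b_j=\frac{r_{j+1}^2}{\sigma_j},\qquad q_j=\frac{\theta_j}{1-\theta_j}.$$

For $j\le J$ define

$$\Gamma_j=\frac{r_je_j-r_{j+1}e_{j+1}}{\sigma_j},\qquad u_j(\theta)=r_je_j-\theta\sigma_j\Gamma_j.$$

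We use the scaled coordinates $a_j=\langle x,e_j\rangle/r_j$. In these coordinates $\langle\Gamma_j,x\rangle=\delta_ja_j-b_ja_{j+1}$, and the point $u_j(\theta)$ has $a_j=1-\theta$ and $a_{j+1}=\theta$. Equation (14) becomes

$$\delta_j=\delta_{j+1}+q_j(\delta_{j+1}+b_j).$$

Starting from $\kappa_{J+1}=0$ and $c_{J+1}=\delta_{J+1}$, define backwards

$$\kappa_j=q_j(c_{j+1}+b_j),\qquad c_j=\delta_j-\kappa_j=\delta_{j+1}+q_j\kappa_{j+1}. \tag{15}$$

The last equality follows from the preceding display. By backward induction, $\kappa_j$ and $c_j$ are positive for $j\le J$. With $[s]_+=\max(s,0)$ and $q_0a_0=0$, let

$$F(x)=\sum_{j=1}^{J+1}c_j|a_j|+\sum_{j=1}^J\kappa_j[\ell_j]_+,\qquad \ell_j=a_j-\frac{a_{j+1}}{q_j}-q_{j-1}a_{j-1}.$$

*Lemma 3: For $j\le J$, the inequality $F(x)\ge\langle\Gamma_j,x\rangle$ holds for all $x$, and*

$$F(u_j(\theta))=\begin{cases}\langle\Gamma_j,u_j(\theta)\rangle,&0\le\theta\le\theta_j,\\ \delta_{j+1},&\theta_j\le\theta\le1.\end{cases}$$

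*In particular, $F(u_j(\theta))$ is nonincreasing on $[0,1]$, and $\Gamma_j\in\partial F(u_j(\theta))$ for $0\le\theta\le\theta_j$.*

*Proof:* Terms with indices out of range are omitted. By (15), $c_{j-1}\ge q_{j-1}\kappa_j$. Hence

$$\begin{aligned}F(x)&\ge c_{j-1}|a_{j-1}|+c_ja_j+c_{j+1}a_{j+1}+\kappa_j\ell_j\\&\ge(c_j+\kappa_j)a_j+(c_{j+1}-\kappa_j/q_j)a_{j+1}=\langle\Gamma_j,x\rangle.\end{aligned}$$

At $u_j(\theta)$, with $0\le\theta\le1$, we have $\ell_j=1-\theta/\theta_j$ and $\ell_{j+1}=-q_j\ell_j$. All other $\ell_i$ are nonpositive. For $\theta\le\theta_j$, both inequalities above are therefore equalities. For $\theta\ge\theta_j$,

$$F=(c_j-q_j\kappa_{j+1})(1-\theta)+(c_{j+1}+\kappa_{j+1})\theta=\delta_{j+1}.\qquad\square$$

*Theorem 2: Let $\alpha\ge1$. For every $N\ge1$ there are a problem (1) of dimension $N+O(\sqrt N)$, with $\mathbf H$ invertible and $\|\mathbf H^T\mathbf H\|_2=1$, and a point $x_0\ne x^*$, such that Table I gives $\Delta_N\ge cR^2N^{-2/\alpha}$.*

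*Proof:* Let $J$ be the least integer with $n:=J(J+1)\ge N$. We first prescribe the steps, then make them exact, and finally put the problem in the form (1).

*1) Prescribed steps.* Take $\psi=0$, $\rho=F$ and $x_0=r_1e_1$. Prescribe $\mu_k=t_k$ in the last iteration of each block, and $\mu_k=1$ otherwise.

Suppose block $j$ starts from $x=v=r_je_j$. Induction on $l$ shows that

$$z_k=r_je_j-P_{j,l}\Gamma_j,\qquad v_k=r_je_j-S_{j,l}\Gamma_j.$$

Indeed, by (13) the stated $z_k$ equals $y_k-\Gamma_j$. It is the proximal point because $P_{j,l}\le\theta_j\sigma_j$, so that $\Gamma_j\in\partial F(z_k)$. The formula for $v_k$ follows from (3).

The last step of the block gives $x_k=v_k=r_{j+1}e_{j+1}$, so the next block starts as required. By Lemma 3, the function $\mu\mapsto F(x_{k-1}+\mu d_k)$ is nonincreasing on $[0,\mu_k]$, and $F(x_k)\ge\delta_{J+1}$ for all $k\le n$.

*2) Making the steps exact.* Let $T_k=t_1+\dots+t_k$, $p_0=0$ and

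$$p_k=p_{k-1}+\mu_k(T_k-p_{k-1})/t_k.$$

Since $1\le\mu_k\le t_k$, we have $p_{k-1}<p_k\le T_k$. Append coordinates $w_1,\dots,w_n$ with initial values $w_i=\varepsilon p_i$, and replace $F$ by

$$\Phi=F+\sum_{i=1}^n\big(\varepsilon[w_i]_++K[-w_i]_+\big).$$

Choose $\varepsilon>0$ so small that the enlarged starting point has squared norm at most $2\sigma_1$. The proximal map of each new summand sends $y$ to $y-\varepsilon$ if $y\ge\varepsilon$, and to $0$ if $-K\le y\le\varepsilon$.

Under the prescribed steps, the original coordinates evolve as before. For $k\le i$, induction shows that the $w_i$-coordinates of $x_k$ and $v_k$ are $\varepsilon(p_i-p_k)$ and $\varepsilon(p_i-T_k)$. The induction is valid because the $w_i$-coordinate of $y_k$, minus $\varepsilon$, equals

$$\varepsilon\big(p_i-p_{k-1}-(T_k-p_{k-1})/t_k\big)\ge\varepsilon(p_i-p_k)\ge0.$$

The $w_i$-coordinate of $x_i$ is zero. That of $y_{i+1}$ is $\varepsilon(p_i-T_i)/t_{i+1}$, which lies in $[-K,0]$ for large $K$. This coordinate of $z_k$, $x_k$ and $v_k$ is therefore zero for all $k>i$.

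Now consider $\mu\mapsto\Phi(x_{k-1}+\mu d_k)$ for $k\le n$. The coordinates $w_i$ with $i\ge k$ strictly decrease and stay nonnegative on $[0,\mu_k]$. The function is thus strictly decreasing on that interval. At $\mu_k$, the coordinate $w_k$ crosses zero. The right derivative there is $K\varepsilon(T_k-p_{k-1})/t_k$ plus terms independent of $K$.

For large $K$, all $n$ of these derivatives are positive. By convexity, each prescribed $\mu_k$ is then the unique minimizer over $\mathbb R$.

*3) The form (1).* Since $[s]_+=(|s|+s)/2$, we can write $\Phi(x)=\|\mathbf Lx\|_1+\langle\zeta,x\rangle$ on the enlarged space. For $0<\eta<1$, take

$$\lambda=1,\qquad \mathbf H=\eta\mathbf I,\qquad \mathbf g=-\zeta/\eta.$$

Up to a constant, (1) is then $\Phi(x)+\eta^2\|x\|^2/2$. Its unique minimizer is $0$, because $\Phi\ge0=\Phi(0)$. Its proximal gradient step is $z=\operatorname{prox}_\Phi((1-\eta^2)y)$.

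As $\eta\to0$, the first $n$ iterations converge to those of part 2. This follows by induction from two facts. The proximal map is continuous. Also, if finite convex functions on $\mathbb R$ converge pointwise to one with a unique minimizer, then their minimizers converge to that point.

For small $\eta$ we obtain $\Delta_N\ge\delta_{J+1}/2$ and $R^2\le2\sigma_1$. Lemma 2 and $J=O(\sqrt N)$ give the bound. Finally, append one coordinate $s$ with cost $s^2/2$ and initial value zero. It stays at zero and makes $\|\mathbf H^T\mathbf H\|_2=1$. □

## Appendix C. Upper Bounds for Smooth Problems

Let $\rho=0$. We use the standard inequality [15, Th. 2.1.5]

$$\psi(x')\ge\psi(x)+\langle\nabla\psi(x),x'-x\rangle+\tfrac12\|\nabla\psi(x')-\nabla\psi(x)\|^2. \tag{16}$$

Write $g_k=\nabla\psi(y_k)$, $h_k=\nabla\psi(x_k)$ and

$$\pi_k=\langle g_k,y_k-x_{k-1}\rangle,\qquad q_k=\tfrac12\|g_k\|^2-\pi_k,\qquad \phi_k=\Delta_k+\tfrac12\|h_k\|^2.$$

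*Lemma 4: With exact line search, $\pi_k\ge0$ and $\psi(y_k)\ge\phi_k+\frac12\|g_k\|^2$. Moreover, $\phi_{k-1}-\phi_k\ge aq_k$ for every $a\in[1,\alpha_*]$.*

*Proof:* The previous search gives $\langle h_{k-1},y_k-x_{k-1}\rangle=0$. This also holds for $k=1$, since $y_1=x_0$. Put $w=g_k-h_{k-1}$. Adding (16) in both directions between $x_{k-1}$ and $y_k$ gives $\pi_k\ge\|w\|^2$.

The current search gives $\langle h_k,z_k-x_k\rangle=0$, so $\langle h_k,y_k-x_k\rangle=\langle h_k,g_k\rangle$. Inequality (16) with $x=x_k$ and $x'=y_k$ is now the second assertion.

Combine it with (16) for $x=y_k$ and $x'=x_{k-1}$ to obtain

$$\phi_{k-1}-\phi_k\ge q_k+\tfrac12\|w\|^2+\tfrac12\|h_{k-1}\|^2.$$

Let $s=a-1\ge0$. Since $q_k\le\frac12\|w+h_{k-1}\|^2-\|w\|^2$,

$$\phi_{k-1}-\phi_k-aq_k\ge\frac{1+s}2\|w\|^2-s\langle w,h_{k-1}\rangle+\frac{1-s}2\|h_{k-1}\|^2.$$

This quadratic form is nonnegative when $s^2\le1-s^2$, that is, when $a\le\alpha_*$. □

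*Theorem 3: Let $\rho=0$ and use exact line search. Then (8) holds for $1\le\alpha\le\alpha_*$, and (9) holds for $\alpha>\alpha_*$.*

*Proof:* Let $D_k=\|v_k\|^2/2$. We have $v_k=v_{k-1}-t_kg_k$ and $v_{k-1}=y_k+(t_k-1)(y_k-x_{k-1})$. By (16) and Lemma 4,

$$\langle g_k,y_k\rangle\ge\psi(y_k)+\tfrac12\|g_k\|^2\ge\phi_k+\|g_k\|^2.$$

Expanding $\|v_k\|^2$ therefore gives

$$D_k-D_{k-1}+t_k\phi_k\le\tfrac12t_k(t_k-2)\|g_k\|^2-t_k(t_k-1)\pi_k. \tag{17}$$

In particular, $D_1+\phi_1\le R^2/2$.

Suppose $\alpha\le\alpha_*$ and $k\ge2$. Since $1\le\alpha\le2$ and $\pi_k\ge0$, the right side of (17) is at most $t_k(t_k-\alpha)q_k=t_{k-1}^2q_k$. Lemma 4 with $a=\alpha$ and (3) show that $D_k+t_k^2\phi_k/\alpha$ is nonincreasing. This proves (8), because $t_k\ge1+\alpha(k-1)/2\ge\alpha k/2$.

Suppose $\alpha>\alpha_*$. Put $B_k=t_k(t_k-1)/\alpha_*$ and $A_k=B_k+t_k$. The right side of (17) is at most $\alpha_*B_kq_k$, so Lemma 4 gives

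$$D_k+A_k\phi_k\le D_{k-1}+B_k\phi_{k-1}.$$

By (3), $\alpha_*(B_k-A_{k-1})=(\alpha-1)t_k-(\alpha_*-1)t_{k-1}\ge0$. Hence $E_k=\phi_k+D_k/A_k$ satisfies

$$E_k\le\frac{B_k}{A_k}E_{k-1}=\Big(1-\frac{\alpha_*}{t_k-1+\alpha_*}\Big)E_{k-1}.$$

Since $E_1\le R^2/2$, (9) follows from (4). □

## Appendix D. Sharpness of the Smooth Threshold

We prescribe points, gradients and values, and then interpolate them as in [16]. The trajectory is a nearly stationary tail joined to a finite initial segment. That general plan is also used in [17], for subspace methods on strongly convex problems.

A *sample* is a triple $(x,g,f)$, where $x,g\in\ell^2(\mathbb Z)$ are finitely supported and $f\in\mathbb R$. Its support is the union of those of $x$ and $g$. Put $\xi=x-g$ and $b=f-\|g\|^2/2$. For two samples, write $i\to j$ if

$$f_j>f_i+\langle g_i,x_j-x_i\rangle+\tfrac12\|g_i-g_j\|^2, \tag{18}$$

or equivalently,

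$$b_j>b_i+\langle g_i,\xi_j-\xi_i\rangle. \tag{19}$$

A family is *admissible* if it contains $\mathsf O=(0,0,0)$, satisfies $i\to j$ for all distinct members, and uses each coordinate in only finitely many members. If $i$ and $j$ have disjoint supports, then (19) shows that

$$i\to\mathsf O\ \text{ and }\ \mathsf O\to j\quad\Longrightarrow\quad i\to j. \tag{20}$$

*Lemma 5: For a finite admissible family, there is a strongly convex $\psi$ with 1-Lipschitz gradient, defined on the coordinates that the family uses, such that $\psi(x_i)=f_i$ and $\nabla\psi(x_i)=g_i$.*

*Proof:* For small $\eta>0$, (19) shows that the strongly convex function

$$\xi\mapsto\max_i\{b_i+\langle g_i,\xi-\xi_i\rangle+\eta\|\xi-\xi_i\|^2\}$$

has value $b_i$ and subgradient $g_i$ at $\xi_i$. Its Moreau envelope with parameter 1 has the required properties. □

Let $S$ be the shift $Se_i=e_{i+1}$ on $\ell^2(\mathbb Z)$.

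*Lemma 6: For every $\beta>\alpha_*$ there are $m\in(0,1)$ and finitely supported vectors $X,W$ such that, with*

$$V=\frac{X-(1-m)S^{-1}X}{m},\quad G=V-SV,\quad \gamma=\langle G,X\rangle,\quad P=\langle G,V-X\rangle,$$

*the following hold:*

- *(a) $\sup_{n\ne0}\langle G,S^nX\rangle<\gamma$ and $0<\gamma<\langle W,X\rangle$;*
- *(b) $\sup_{n\ne0,-1}\langle W,S^nX\rangle<\langle W,X\rangle=\langle W,S^{-1}X\rangle$;*
- *(c) $\|G-W\|^2<P$;*
- *(d) $\max\{\|G\|^2+\|W\|^2-P,\ \|W-SW\|^2\}<2\beta\gamma$.*

*Proof:* It suffices to find $X,W\in\ell^2(\mathbb Z)$, since all the strict inequalities are stable under small perturbations in norm. After truncation, the equality in (b) is restored by projecting $W$ onto the orthogonal complement of $X-S^{-1}X$.

Choose $u$ with $(\sqrt2-1)/2<u<1/2$ and $\sqrt2(1+u)<\beta$. This is possible because $\sqrt2(1+u)=\alpha_*$ at the left endpoint. For small $m>0$, let $a=1-um$ and

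$$V=\sqrt{1-a^2}\sum_{i\ge0}a^ie_{-i},\qquad X=m\sum_{j\ge0}(1-m)^jS^{-j}V,$$

$$\nu=\sqrt{1-a^2}\,e_1,\qquad W=-\nu/\sqrt2+m(X+S^{-1}X).$$

Then $X=(1-m)S^{-1}X+mV$, as required. Also $\langle V,S^nV\rangle=a^{|n|}$ and $G=umV-\nu$. The vector $X$ has nonnegative entries, is supported on the indices $i\le0$, and has norm at most 1. Writing

$$\omega=\langle X,V\rangle=\frac1{1+u-um}>u,$$

we find $\|G\|^2=2um$, $\gamma=um\omega$ and $P=um(1-\omega)$.

For $n\le0$ we have $\langle G,S^nX\rangle=a^{|n|}\gamma$. For $n\ge1$ we have $\langle G,S^nV\rangle<0$, so the recursion for $X$ gives $\langle G,S^nX\rangle\le(1-m)^n\gamma$. Moreover, $\langle W,X\rangle\ge m\|X\|^2\ge m\omega^2>\gamma$. This proves (a).

Let $C_n=\langle X,S^nX\rangle=C_{-n}$. For $n\ge1$ we have $C_n=(1-m)C_{n-1}+m\omega a^n$, and hence

$$C_{n+1}-C_n=(1-m)(C_n-C_{n-1})-m\omega a^n(1-a).$$

As $C_1\le C_0$, it follows that $C_0\ge C_1>C_2>\cdots$. Now $\langle W,S^nX\rangle\le m(C_n+C_{n+1})$, with equality for $n\le0$. This proves (b).

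Finally, $G=-\nu+O(m)$ and $W=-\nu/\sqrt2+O(m)$ in norm, and $\|\nu\|^2\sim2um$. Thus, as $m\to0$,

$$\frac1{um}\big(\gamma,\ P,\ \|W\|^2,\ \|W-SW\|^2,\ \|G-W\|^2\big)\to\Big(\frac1{1+u},\ \frac u{1+u},\ 1,\ 2,\ 3-2\sqrt2\Big).$$

Our choice of $u$ gives $u/(1+u)>3-2\sqrt2$ and $2\beta/(1+u)>2\sqrt2$. So (c) and (d) hold for small $m$. □

*Theorem 4: Let $\alpha>\alpha_*$ and $p>2\alpha_*/\alpha$. For every $N\ge1$ there are a strictly convex function $\psi$ on a finite-dimensional space, with 1-Lipschitz gradient, and a point $x_0\ne x^*$, such that Table I with $\rho=0$ gives $\Delta_N\ge cR^2N^{-p}$.*

*Proof:* We build one infinite admissible family, independent of $N$.

*1) The tail.* Apply Lemma 6 with $\alpha_*<\beta<\alpha p/2$, and choose $\gamma'$ with $2\beta\gamma/(\alpha p)<\gamma'<\gamma$. Let $D$ be diagonal with entries $r_i=i^{(1-p)/2}$, $i\ge1$. For $k$ so large that all supports below consist of positive indices, set

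$$x_k=DS^kX,\qquad v_k=DS^kV,\qquad y_{k+1}=x_k+\frac{v_k-x_k}{t_{k+1}},$$

$$g_{k+1}=\frac{DS^kG}{t_{k+1}},\qquad h_k=\frac{r_k^2D^{-1}S^kW}{t_{k+1}},\qquad F_k=\frac{2\gamma'}\alpha k^{-p}.$$

These vectors satisfy

$$v_{k+1}=v_k-t_{k+1}g_{k+1},\qquad x_{k+1}=x_k+m(v_{k+1}-x_k).$$

They therefore follow Table I with gradients $g_k$ and steps $\mu_k=mt_k$. By the equality in (b), $h_k$ is orthogonal to $x_k-x_{k-1}$, hence to the $k$th search line. Also $v_k\ne x_k$, since $P>0$.

With $\pi_{k+1}=\langle g_{k+1},y_{k+1}-x_k\rangle$, define the samples

$$\mathsf A_k=(x_k,h_k,F_k),\qquad \mathsf B_k=(y_{k+1},g_{k+1},F_k+\pi_{k+1}/2).$$

Put $s_k=r_k^2/t_{k+1}$ and $\epsilon_k=s_k/t_{k+1}=o(s_k)$. Since the supports have bounded width and $r_{k+i}/r_k\to1$ for fixed $i$,

$$F_k\sim\gamma's_k,\qquad F_{k-1}-F_k\sim\tfrac12\alpha p\gamma'\epsilon_k,\qquad \pi_{k+1}\sim P\epsilon_k,$$

and all squared gradient norms are $O(\epsilon_k)$. We now check (18) for large $k$.

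- By orthogonality, both $\mathsf A_k\to\mathsf B_k$ and $\mathsf B_k\to\mathsf A_k$ reduce to $\|g_{k+1}-h_k\|^2<\pi_{k+1}$. After division by $\epsilon_k$, this follows from (c).
- The relation $\mathsf A_k\to\mathsf A_{k-1}$ reduces to $2(F_{k-1}-F_k)>\|h_k-h_{k-1}\|^2$. This follows from (d), since $\alpha p\gamma'>2\beta\gamma$.
- Since $y_k-g_k$ lies on the $k$th search line, $\mathsf A_k\to\mathsf B_{k-1}$ reduces to $2(F_{k-1}-F_k)>\|g_k\|^2+\|h_k\|^2-\pi_k$. This also follows from (d).
- From $\mathsf B_k$ to either sample of index $k+n$, for fixed $n\ne0$, the left side of (18) minus the right side is $s_k(\langle G,X-S^nX\rangle+o(1))$. This is positive by (a).
- From $\mathsf A_k$ to either sample of index $k+n$, for fixed $n\ne0,-1$, the difference is $s_k(\langle W,X-S^nX\rangle+o(1))$. This is positive by (b).
- The relations with $\mathsf O$, in both directions, follow from $0<\gamma'<\gamma<\langle W,X\rangle$.

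By (20), only finitely many offsets $n$ need checking. Hence, for some $k_0\ge2$, the samples $\mathsf O$ and $\mathsf A_k,\mathsf B_k$ with $k\ge k_0$ form an admissible family.

*2) Iterations $k_0,\dots,2$.* We add these iterations backwards. Suppose that the family contains a sample at $x_k$ with gradient $h_k\perp v_k-x_k$, where $v_k\ne x_k$ and $k\ge2$. Let $o$ be the unit vector along $v_k-x_k$, let $e$ be an unused coordinate vector, and write $t=t_k>1$.

The two new samples will be supported on the coordinates of $v_k$, $o$ and $e$. By (20), they need only be compared with each other, with $\mathsf O$, and with the finitely many old samples that meet these coordinates. Let $K>0$ exceed the gradient norms of those old samples.

For $s>2K$ and $\Lambda\ge4Ks$, put $\varepsilon=4K(s-2K)/\Lambda\in(0,1)$ and

$$x_{k-1}=v_k+ts\,o,\qquad z_k=v_k+(t-1)s\,o,$$

$$g_k=2Ko+\Lambda e,\qquad h_{k-1}=4Ko+\varepsilon e,$$

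$$y_k=z_k+g_k,\qquad v_{k-1}=v_k+tg_k.$$

These points obey Table I with $d_k=-so$, and $x_k$ lies on the search line. The choice of $\varepsilon$ makes $h_{k-1}$ orthogonal to the nonzero vector

$$v_{k-1}-x_{k-1}=t\big((2K-s)o+\Lambda e\big).$$

Add a sample at $y_k$ with gradient $g_k$ and $b=K(t-1)s$. Add one at $x_{k-1}$ with gradient $h_{k-1}$ and $b=K(t+2)s$. Consider the left side of (19) minus the right side. Up to terms bounded uniformly in $s$ and $\Lambda$, it has the following lower bounds, where $\bar g$ is the gradient of the old sample.

| Relation | Lower bound |
|---|---|
| old $\to y_k$ | $(K-\Vert\bar g\Vert)(t-1)s$ |
| old $\to x_{k-1}$ | $2Ks$ |
| $y_k\to$ old | $K(t-1)s$ |
| $x_{k-1}\to$ old | $K(3t-2)s$ |
| $y_k\to x_{k-1}$ and $x_{k-1}\to y_k$ | $Ks$ |

So, for one large $s$ and every $\Lambda\ge4Ks$, the enlarged family is admissible. The hypothesis now holds at $k-1$.

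*3) The first iteration.* Here $t_1=1$, so $z_1=v_1$. Consider $\mathsf O$ and the finitely many samples that meet the supports of $v_1$ or $x_1$. Their points $\xi$ stay bounded as the parameter $\Lambda$ of iteration 2 grows. For each of them,

$$\langle v_1-x_1,\xi-v_1\rangle=-t_2^2\Lambda^2+O(\Lambda).$$

Fix $\Lambda$ so that all these numbers are negative. Set $g_1=K'(v_1-x_1)$ and $x_0=v_0=y_1=v_1+g_1$.

The sample at $y_1$ with gradient $g_1$ has $\xi=v_1$. First choose its value $b$ so large that (19) holds from each of the samples just considered to it. Then choose $K'>0$ so large that the reverse relations hold. By (20), the family remains admissible. The first search line contains $x_1$ and is orthogonal to $h_1$.

*4) Conclusion.* Given $N$, apply Lemma 5 to $\mathsf O$ and the samples of the first $\max(N,k_0)$ iterations. The resulting $\psi$ has minimizer $0$ and minimum value $0$. Each $x_k$ is a stationary point of $\psi$ on its search line, and therefore the unique minimizer there.

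The algorithm started at $x_0$ thus follows the constructed trajectory. By monotonicity, $\Delta_N\ge F_{\max(N,k_0)}$. Since $k_0$ and $R=\|x_0\|>0$ do not depend on $N$, the claim follows. □
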